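\documentclass{article}

\usepackage{cmll}
\usepackage{xspace}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathsf{E}}
\newcommand{\lol}{\multimap}
\newcommand{\blk}[2]{\langle #1 \mid #2\rangle}
\newcommand{\slc}{\mathrm{sl}}
\newcommand{\LL}{\ensuremath{\mathsf{L}}\xspace}
\newcommand{\LB}{\ensuremath{\mathsf{LB}}\xspace}
\newcommand{\LP}{\ensuremath{\mathsf{L}^{\oplus}}\xspace}
\newcommand{\MILL}{\ensuremath{\mathsf{MILL}}\xspace}
\newcommand{\PCMILL}{\ensuremath{\mathsf{PCMILL}}\xspace}
\newcommand{\RSBIAT}{\ensuremath{\mathsf{RSBIAT}}\xspace}
\newcommand{\SRSBIAT}{\ensuremath{\mathsf{SRSBIAT}}\xspace}

\begin{document}

\title{Non-normal modalities of agency in Linear Logic:\\ finite models and complexity}
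\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Porello and Troquard introduced four non-normal modal logics based on
intuitionistic multiplicative-additive Linear Logic, without additive
disjunction and additive units, and proved them complete for modal Kripke
resource models. We strengthen completeness to an exponential finite model
property, and we show that all four logics are PSPACE-complete. This includes
the logic of agency with sequences of actions, for which no decision procedure
was given. The results hold for any fixed finite set of agents, also when the
actions of different agents may be combined. They rest on a new cut-free
calculus. A new calculus is needed: we refute the cut elimination theorem from
which the PSPACE bound for the commutative logic of agency had been derived.
Finally, we add the rules of additive disjunction. The two logics of agency
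remain decidable but become NEXPTIME-hard, already with one agent and no nested
modalities.
\end{abstract}

\section{Introduction}

A modality of agency is typically not monotonic: an agent who brings about $A$
need not bring about the consequences of $A$. Porello and Troquard~\cite{PT}
studied such modalities over Linear Logic, where $\E_a A$ says that agent $a$
brings about the resource $A$. They defined a minimal logic \MILL, its
partially commutative extension \PCMILL, and two corresponding logics of
``bringing-it-about'', \RSBIAT and \SRSBIAT. They proved each of them complete
for Urquhart's resource models~\cite{Urquhart} equipped with neighbourhood
functions, by means of an infinite canonical model. For \MILL they also proved
cut elimination and a PSPACE upper bound.

The logics of agency are harder, because they let an agent combine actions both
multiplicatively and additively:
\[
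\E_a A\otimes \E_a B\vdash \E_a(A\otimes B),\qquad
\E_a A\with \E_a B\vdash \E_a(A\with B).
\]
To establish $\E_a C$, one has to assemble some combination of the available
actions that is equivalent to $C$. This combination need not resemble $C$, and
it may be a conjunction of exponentially many products. Cut elimination and a
PSPACE bound are stated for \RSBIAT in~\cite[Section~6.2]{PT}, and the bound is
quoted in later work~\cite{Porello}. We will see that cut elimination fails, so
that this argument for the bound is not valid. For \SRSBIAT, no decidability
result is stated in~\cite{PT}, and we know of none since.

\medskip
We work with one logic \LL that contains the four systems and that may also
have principles of joint action, such as
$\E_aA\otimes\E_bB\vdash\E_c(A\otimes B)$. The set of agents is finite and
fixed. As in~\cite{PT}, the language has no exponentials, no additive units,
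and no additive disjunction $\oplus$. We obtain the following.
\begin{itemize}
\item \LL has a cut-free calculus with the subformula property, and every
unprovable sequent of size $n$ has a countermodel with $2^{O(n^2\log n)}$
worlds (Theorem~\ref{thm:main}). Some sequents of \MILL require
$2^{\Omega(\sqrt n)}$ worlds.
\item \LL is PSPACE-complete (Theorem~\ref{thm:pspace}). This result and the
previous one pass to each of the four systems (Corollary~\ref{cor:four}).
\item With the rules for $\oplus$ added, provability is still decidable
(Theorem~\ref{thm:dec}), but for \RSBIAT and \SRSBIAT it is NEXPTIME-hard
(Theorem~\ref{thm:nexp}).
\end{itemize}
The omission of $\oplus$ is therefore essential for the PSPACE bound, unless
PSPACE${}={}$NEXPTIME. By contrast, multiplicative-additive Linear Logic
without modalities is in PSPACE with all its connectives~\cite{LMSS}.

\medskip
Over classical logic, the complexity of bringing-it-about, with coalitions, was
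studied by Troquard~\cite{Troquard}. Structural ``blocks'' for non-monotonic
modalities are used in~\cite{DLOP,DGO}. Those blocks list the conjuncts of a
combined action. We keep the name, but our blocks describe the combination
implicitly, and each branch of a proof unfolds only the part that it needs. Our
completeness proof adapts Okada's semantic method of cut
elimination~\cite{Okada}, and the idea of Lafont~\cite{Lafont} and of Okada and
Terui~\cite{OkadaTerui} of obtaining a finite model from a finite proof search.

\medskip\noindent\textbf{Outline.}~
Section~\ref{sec:logic} defines \LL and its models, and gives the
counterexamples to cut elimination. Section~\ref{sec:blocks} introduces the
block calculus and proves it sound. Section~\ref{sec:compl} proves completeness
for finite models. Section~\ref{sec:complexity} derives the complexity results
and transfers them to the four systems. Section~\ref{sec:plus} deals with
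additive disjunction.

\section{The logic \LL and modal Kripke resource models}
\label{sec:logic}

Fix a finite set $\mathcal A$ of agents and two sets of triples
$T_\otimes,T_\odot\subseteq\mathcal A^3$. A triple $(a,b,c)$ says that an
action of $a$ and an action of $b$, taken in parallel or in sequence
respectively, make up an action of $c$. Formulas are given by
\[
A::=\mathbf 1\mid p\mid A\otimes A\mid A\with A\mid A\lol A\mid A\odot A\mid
A\backslash A\mid A/A\mid\Box A\mid\E_aA ,
\]
where $a\in\mathcal A$ and $p$ is an atom. One atom is designated as $\bot$.

\medskip\noindent\textbf{Notations.}~
Following de Groote~\cite{deGroote}, \emph{contexts} are built from formulas
and the empty context $()$ by parallel composition $(\Gamma,\Delta)$ and serial
composition $(\Gamma;\Delta)$. We identify contexts up to associativity of both
operations, commutativity of the first, and neutrality of $()$ for both. We
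write $\Sigma[-]$ for a context with one hole. The formula $\Gamma^+$ results
from $\Gamma$ by reading the two compositions and $()$ as $\otimes$, $\odot$
and $\mathbf 1$. The \emph{size} of a formula or of a sequent
$\Gamma\vdash C$ is the number of occurrences of atoms, constants and
connectives in it.

It is convenient to present left rules as rewriting \emph{steps}. A step
$\Theta\to\Theta'$, possibly with a \emph{side premise}, stands for the rule
that infers $\Sigma[\Theta]\vdash C$ from the \emph{main premise}
$\Sigma[\Theta']\vdash C$ and the side premise.

\begin{table}[ht]
\small
\begin{center}
\emph{Steps without side premise}
\begin{gather*}
\mathbf 1\to()\qquad A\otimes B\to(A,B)\qquad A\odot B\to(A;B)\qquad
A_1\with A_2\to A_i\\
\E_aA\to A\ \ \text{(refl)}\qquad(\Delta,\Delta')\to(\Delta;\Delta')\ \ \text{(ent)}
\end{gather*}
\emph{Steps with side premise $\Delta\vdash A$}
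\[
(\Delta,A\lol B)\to B\qquad(\Delta;A\backslash B)\to B\qquad(B/A;\Delta)\to B
\]
\emph{Axioms and right rules}
\begin{gather*}
A\vdash A\qquad{}\vdash\mathbf 1\qquad
\frac{\Gamma\vdash A\quad\Delta\vdash B}{\Gamma,\Delta\vdash A\otimes B}\qquad
\frac{\Gamma\vdash A\quad\Delta\vdash B}{\Gamma;\Delta\vdash A\odot B}\qquad
\frac{\Gamma\vdash A\quad\Gamma\vdash B}{\Gamma\vdash A\with B}\\[1ex]
\frac{\Gamma,A\vdash B}{\Gamma\vdash A\lol B}\qquad
\frac{A;\Gamma\vdash B}{\Gamma\vdash A\backslash B}\qquad
\frac{\Gamma;A\vdash B}{\Gamma\vdash B/A}\qquad
\frac{A\vdash B\quad B\vdash A}{\Box A\vdash\Box B}\,\Box\text{(re)}
\end{gather*}
\end{center}
\caption{Common rules\label{tab:common}}
\end{table}

\begin{table}[ht]
\small
\begin{gather*}
\frac{\Delta\vdash A\quad\Sigma[A]\vdash C}{\Sigma[\Delta]\vdash C}\,\text{cut}\qquad
\frac{A\vdash B\quad B\vdash A}{\E_aA\vdash\E_aB}\,\E\text{(re)}\qquad
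\frac{\vdash A}{\E_aA\vdash\bot}\,{\sim}\text{nec}\\[1ex]
\frac{\Gamma\vdash\E_aA\quad\Gamma\vdash\E_aB}{\Gamma\vdash\E_a(A\with B)}\,\E{\with}\qquad
\frac{\Gamma\vdash\E_aA\quad\Delta\vdash\E_bB}{\Gamma,\Delta\vdash\E_c(A\otimes B)}\,\E{\otimes}\qquad
\frac{\Gamma\vdash\E_aA\quad\Delta\vdash\E_bB}{\Gamma;\Delta\vdash\E_c(A\odot B)}\,\E{\odot}
\end{gather*}
\caption{Further rules of \LL. The rule $\E\otimes$ requires
$(a,b,c)\in T_\otimes$, and $\E\odot$ requires $(a,b,c)\in T_\odot$.
\label{tab:L}}
\end{table}

The logic \LL consists of Tables~\ref{tab:common} and~\ref{tab:L}. Two formulas
are \emph{equivalent} if each is provable from the other. For
$T_\otimes=T_\odot=\{(a,a,a)\mid a\in\mathcal A\}$, the systems of~\cite{PT}
are recovered as follows. \SRSBIAT is \LL without $\Box$, and \PCMILL is \LL
without the $\E_a$. Removing further $\odot$, $\backslash$, $/$ and serial
composition gives \RSBIAT and \MILL.

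\medskip\noindent\textbf{Models.}~
We write $X^\uparrow$ for the upward closure of a set of worlds, and we lift
operations on worlds to sets pointwise.

\begin{definition}\label{def:model}
A \emph{(modal Kripke resource) model} is a structure
\[(M,e,\circ,\bullet,\geq,N,(N_a)_{a\in\mathcal A},V)\]
where $(M,e,\circ)$ is a commutative monoid, $(M,e,\bullet)$ is a monoid, both
operations are monotone for the preorder $\geq$, and $m\circ m'\geq m\bullet m'$.
Each $V(p)\subseteq M$ is upward closed. The functions
$N,N_a:M\to\mathcal P(\mathcal P(M))$ are hereditary: $m'\geq m$ implies
$N(m)\subseteq N(m')$ and $N_a(m)\subseteq N_a(m')$. Moreover, whenever
$X\in N_a(m)$:
\begin{enumerate}
\item[(C1)] $m\in X$;
\item[(C2)] if $e\in X$, then $m\in V(\bot)$;
\item[(C3)] if $Y\in N_a(m)$, then $X\cap Y\in N_a(m)$;
\item[(C4)] if $Y\in N_b(m')$ and $(a,b,c)\in T_\otimes$, then
$(X\circ Y)^\uparrow\in N_c(m\circ m')$;
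\item[(C5)] if $Y\in N_b(m')$ and $(a,b,c)\in T_\odot$, then
$(X\bullet Y)^\uparrow\in N_c(m\bullet m')$.
\end{enumerate}
\end{definition}

The extension $\|A\|$ of a formula is the upward closed set defined by
\begin{align*}
\|p\|&=V(p), & \|\mathbf 1\|&=\{e\}^\uparrow,\\
\|A\otimes B\|&=(\|A\|\circ\|B\|)^\uparrow, &
\|A\odot B\|&=(\|A\|\bullet\|B\|)^\uparrow,\\
\|A\with B\|&=\|A\|\cap\|B\|, &
\|A\lol B\|&=\{m\mid\|A\|\circ m\subseteq\|B\|\},\\
\|A\backslash B\|&=\{m\mid\|A\|\bullet m\subseteq\|B\|\}, &
\|B/A\|&=\{m\mid m\bullet\|A\|\subseteq\|B\|\},\\
\|\Box A\|&=\{m\mid\|A\|\in N(m)\}, & \|\E_aA\|&=\{m\mid\|A\|\in N_a(m)\}.
\end{align*}
We also write $m\models A$ for $m\in\|A\|$. A sequent $\Gamma\vdash C$ is
\emph{true} in a model if $e\models\Gamma^+\lol C$, that is, if
$\|\Gamma^+\|\subseteq\|C\|$. When we give only $M,e,\circ,\geq,V$, it is
understood that $\bullet$ is $\circ$ and that no world has a neighbourhood.

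As in~\cite{PT}, every rule of \LL preserves truth in a model. The
propositional rules do so by monotonicity and residuation, and the two (re)
rules because their premises give $\|A\|=\|B\|$. The rules (refl),
$\sim$nec, $\E\with$, $\E\otimes$ and $\E\odot$ do so by (C1)--(C5), in this
order.

\medskip\noindent\textbf{The role of cut.}~
Contrary to what is stated in~\cite[Section~6.2]{PT}, cut cannot be removed
from these rules.

\begin{prop}\label{prop:fail}
For atoms $p,q\neq\bot$, the following sequents are provable in \RSBIAT, but
not without cut:
\[
\E_ap,\ \E_aq\vdash\E_a(\mathbf 1\lol(p\otimes q)),\qquad
\E_a(p\lol p),\ \E_a(q\lol q)\vdash\bot .
\]
\end{prop}
\begin{proof}
To prove them, apply $\E\otimes$ to two axioms and cut with an instance of
$\E$(re) or of $\sim$nec, respectively. In a cut-free proof, follow the main
premises of left rules upwards from the root until some other rule is met. In
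view of the succedent, this is an axiom, $\E$(re) or $\sim$nec. So the
antecedent reached is a single formula, either $\bot$ or of the form $\E_aA$.
But the root has two formulas, and the only left rules that can be used on the
way are (refl) and the step for $\lol$. Each of these leaves one of $p$, $q$,
$p\lol p$, $q\lol q$ in the antecedent of its main premise, a contradiction.
\end{proof}

\section{Block calculus \LB and soundness}
\label{sec:blocks}

\emph{Structures} are defined like contexts, with one more binary constructor
for each agent, the \emph{block} $\blk\Gamma\Delta_a$. Contexts are thus the
block-free structures. From now on, the hole of $\Sigma[-]$ may lie anywhere,
also inside either component of a block.

The block $\blk\Gamma\Delta_a$ offers every formula $X$ such that $\Gamma$
yields $\E_aX$ and $\Delta$ yields $X$. If $\blk\Gamma A_a$ yields $A$, then
some such $X$ is equivalent to $A$, and so $\Gamma$ yields $\E_aA$. A block may
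offer nothing at all. We use an auxiliary succedent $*$, which is not a
formula, to say that a structure offers something.

\begin{table}[ht]
\small
\begin{align*}
\blk{\E_aA}{\Delta}_a&\to A &&\text{side premise }\Delta\vdash A&&\text{(use)}\\
\blk{\Gamma,\Gamma'}{\Delta,\Delta'}_c&\to
(\blk\Gamma\Delta_a,\blk{\Gamma'}{\Delta'}_b)&&(a,b,c)\in T_\otimes&&\text{(split)}\\
\blk{\Gamma;\Gamma'}{\Delta;\Delta'}_c&\to
(\blk\Gamma\Delta_a;\blk{\Gamma'}{\Delta'}_b)&&(a,b,c)\in T_\odot&&\text{(split)}
\end{align*}
\[
\frac{\blk\Gamma A_a\vdash A}{\Gamma\vdash\E_aA}\,\E\text{R}\qquad
\frac{\blk\Gamma{()}_a\vdash *}{\Gamma\vdash\bot}\,\bot\text{R}\qquad
\Theta\vdash *\ \ \text{for block-free }\Theta
\]
\caption{Rules for blocks. Throughout, $\Gamma$ and $\Gamma'$ are non-empty,
while $\Delta$ and $\Delta'$ may be empty.\label{tab:blocks}}
\end{table}

The calculus \LB consists of Tables~\ref{tab:common} and~\ref{tab:blocks}, with
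structures in place of contexts. In left rules the succedent may be $*$. There
is no cut, and every formula in a premise is a subformula of a formula in the
conclusion. We say \emph{derivable} for \LB, and keep \emph{provable} for \LL.

For example, let $C=\mathbf 1\lol(p\otimes q)$. The first sequent of
Proposition~\ref{prop:fail} follows by $\E$R from
$\blk{\E_ap,\E_aq}{C}_a\vdash C$. Two steps in the second component, one
(split) and two (use) rewrite this antecedent successively to
\[
\blk{\E_ap,\E_aq}{p,q}_a,\qquad
(\blk{\E_ap}{p}_a,\blk{\E_aq}{q}_a),\qquad (p,q).
\]
The side premises are axioms, and $p,q\vdash C$ is derivable.

\begin{theorem}[Soundness of \LB]\label{thm:sound}
If $\Gamma$ is a context, $C$ is a formula and $\Gamma\vdash C$ is derivable,
then it is provable in \LL.
\end{theorem}
\begin{proof}
Write $X\preceq Y$ if $X\vdash Y$ is provable in \LL. For a set $S$ of
formulas, let $\mathrm{Cn}\,S=\{Y\mid X\preceq Y\text{ for some }X\in S\}$.
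Assign a set of formulas to each structure:
\begin{align*}
F(A)&=\mathrm{Cn}\{A\},\qquad F(())=\mathrm{Cn}\{\mathbf 1\},\\
F(\Gamma,\Delta)&=\mathrm{Cn}\{X\otimes Y\mid X\in F(\Gamma),\ Y\in F(\Delta)\},\\
F(\Gamma;\Delta)&=\mathrm{Cn}\{X\odot Y\mid X\in F(\Gamma),\ Y\in F(\Delta)\},\\
F(\blk\Gamma\Delta_a)&=\mathrm{Cn}\{X\mid\E_aX\in F(\Gamma),\ X\in F(\Delta)\}.
\end{align*}
This respects the identifications between structures, and
$F(\Gamma)=\mathrm{Cn}\{\Gamma^+\}$ for a context $\Gamma$. Every clause is
monotone, so $F(\Theta')\subseteq F(\Theta)$ implies
$F(\Sigma[\Theta'])\subseteq F(\Sigma[\Theta])$.

Each $F(\Gamma)$ is closed under $\with$, by induction on $\Gamma$. For
parallel composition use
$(X\with X')\otimes(Y\with Y')\preceq(X\otimes Y)\with(X'\otimes Y')$, and
likewise for serial composition. For a block use
$\E_aX\with\E_aX'\preceq\E_a(X\with X')$.

We show by induction on derivations that $C\in F(\Gamma)$ if $\Gamma\vdash C$
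is derivable, and $F(\Gamma)\neq\emptyset$ if $\Gamma\vdash *$ is derivable.
This gives the theorem. The axioms are clear.

\emph{Left rules.} It suffices to check $F(\Theta')\subseteq F(\Theta)$ for
each step $\Theta\to\Theta'$, where a side premise $\Delta\vdash A$ gives
$A\in F(\Delta)$. For Table~\ref{tab:common} this follows from provable
sequents such as $A\otimes(A\lol B)\vdash B$ and $X\otimes Y\vdash X\odot Y$.
For (use), take $X=A$ in the clause for blocks. For the first (split), let
$\E_aX\in F(\Gamma)$, $X\in F(\Delta)$, $\E_bY\in F(\Gamma')$ and
$Y\in F(\Delta')$. Then $\E_c(X\otimes Y)\in F(\Gamma,\Gamma')$ by $\E\otimes$,
and $X\otimes Y\in F(\Delta,\Delta')$. So $X\otimes Y\in F(\Theta)$, and these
formulas generate $F(\Theta')$. The second (split) is the same with $\E\odot$.

\emph{Right rules.} The rules for $\otimes$ and $\odot$ hold by definition, and
the rule for $\with$ by the closure just shown. If $B\in F(\Gamma,A)$, then
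$X\otimes A\preceq B$ for some $X\in F(\Gamma)$, whence $A\lol B\in F(\Gamma)$.
The other implications are alike, and $\Box$(re) is a rule of \LL.

For $\E$R, the hypothesis $A\in F(\blk\Gamma A_a)$ gives $X$ with
$\E_aX\in F(\Gamma)$ and $A\preceq X\preceq A$. By $\E$(re),
$\E_aA\in F(\Gamma)$. For $\bot$R, the hypothesis gives $X$ with
$\E_aX\in F(\Gamma)$ and $\mathbf 1\preceq X$. By $\sim$nec,
$\bot\in F(\Gamma)$.
\end{proof}

\section{Finite canonical models and completeness}
\label{sec:compl}

We can now state the main result.

\begin{theorem}[Completeness for finite models]\label{thm:main}
There is a constant $\kappa$, depending only on $|\mathcal A|$, such that for
every sequent $S_0$ of \LL of size $n$ the following are equivalent:
\begin{enumerate}
\item $S_0$ is derivable in the cut-free calculus \LB;
\item $S_0$ is provable in \LL;
\item $S_0$ is true in every model;
\item $S_0$ is true in every model with at most $2^{\kappa n^2\log(n+1)}$ worlds.
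\end{enumerate}
\end{theorem}

Only the implication from 4 to 1 remains to be shown. We first bound the
sequents that a search for a derivation of $S_0$ can meet
(Lemma~\ref{lem:bound}). Their substructures, with one extra point, are the
worlds of a canonical model (Definition~\ref{def:can}). We check that it is a
model (Lemma~\ref{lem:model}) and prove a Truth Lemma (Lemma~\ref{lem:truth}).

\medskip
A \emph{path} is a sequence $S_0,S_1,\dots$ in which each $S_{i+1}$ is a
premise of some rule instance of \LB with conclusion $S_i$. Nothing is assumed
about derivability.

\begin{lemma}\label{lem:bound}
Every sequent on a path from $S_0$ can be written with $O(n^2)$ symbols. The
path contains $O(n^3)$ applications of rules other than (ent) and (split).
\end{lemma}
\begin{proof}
Define a \emph{weight} $w$. The weight of a formula is its size,
$w(())=w(*)=0$, weights add up over both compositions and over the two sides of
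a sequent, and
\[w(\blk\Gamma\Delta_a)=\max(1,w(\Gamma)).\]
Non-empty structures have positive weight. The \emph{load} of the block
$\blk\Gamma\Delta_a$ is its weight plus $w(\Delta)$. Inspection of the rules
shows that second components of blocks stay block-free along the path.

Call \emph{restart} a move to the side premise of (use), or to the side premise
of a step performed inside a second component. Consider a segment without
restarts that begins with a block-free sequent of size $k\leq n$.

Every step $\Theta\to\Theta'$ has $w(\Theta')\leq w(\Theta)$. For (split) this
holds because $\Gamma$ and $\Gamma'$ are non-empty. The side premise of a step
for an implication has weight less than $w(\Theta)$, and
$w(\Theta)\leq w(\Sigma[\Theta])$ when the hole is in no second component. All
right rules, including $\E$R and $\bot$R, strictly decrease the weight. Hence
weights in the segment are at most $k$, and $\E$R and $\bot$R are applied at
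most $k$ times in all.

A block created by one of these two rules has load less than $k$. Steps inside
a block do not increase its load, and the blocks produced by (split) have no
greater load than the one they replace. So all loads are at most $k$. It
follows that a restart at the end of the segment leads to a block-free sequent
of size less than $k$. The path therefore has at most $n$ maximal segments
without restarts.

Within a segment, only $\E$R and $\bot$R increase the nesting depth of blocks,
which is thus at most $n$. The number of blocks at any one depth is at most the
weight of the sequent. So there are at most $n^2$ blocks. Finally, consider the
total size of all the formulas of a sequent, second components included. It
grows by less than $n$ at $\E$R, is unchanged by (ent) and (split), and
strictly decreases at every other move. It is thus at most $n+n^2$, and the
segment has $O(n^2)$ moves other than (ent) and (split).
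\end{proof}

Let $\mathcal R$ be the set of sequents that lie on paths from $S_0$. Call a
sequent \emph{good} if it is derivable or does not belong to $\mathcal R$. The
good sequents are closed under the rules of \LB: if the conclusion is in
$\mathcal R$, then so are the premises, which are then derivable.

Let $K$ be the set of structures $\Theta$ such that some
$\Sigma[\Theta]\vdash C$ is in $\mathcal R$. It contains $()$ and is closed
under substructures. It is also closed under performing a step at any position,
whatever the side premise. By Lemma~\ref{lem:bound} and the subformula
property, its members are words of length $O(n^2)$ over $O(n)$ symbols. We
choose $\kappa$ so that $|K|+1\leq2^{\kappa n^2\log(n+1)}$.

Write $\Gamma\Rightarrow\Gamma'$ if $\Gamma'$ is obtained from $\Gamma$ by zero
or more steps, at any positions, whose side premises are all good. Take a new
point $\infty$, and put $h(\Gamma)=\Gamma$ if $\Gamma\in K$ and
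$h(\Gamma)=\infty$ otherwise. For $C$ a formula or $*$, let
\[|C|^c=\{h(\Gamma)\mid\Gamma\vdash C\text{ is good}\}.\]
Sequents with antecedent outside $K$ are good. Hence $\infty\in|C|^c$, and
$h(\Gamma)\in|C|^c$ if and only if $\Gamma\vdash C$ is good.

\begin{definition}\label{def:can}
The canonical model $\mathcal M^c$ of $S_0$ is given by:
\begin{itemize}
\item $M=K\cup\{\infty\}$ and $e=()$;
\item $h(\Gamma)\circ h(\Delta)=h(\Gamma,\Delta)$ and
$h(\Gamma)\bullet h(\Delta)=h(\Gamma;\Delta)$;
\item $m\geq m'$ iff $m=\infty$, or $m,m'\in K$ and $m\Rightarrow m'$;
\item $V(p)=|p|^c$;
\item $X\in N(m)$ iff $m\geq h(\Box A)$ and $h(A)\in X\subseteq|A|^c$ for some
formula $A$;
\item $X\in N_a(m)$ iff $X$ is upward closed, $m\neq e$, $m\in X$, and
$m\star_aX\subseteq X\cap D$.
\end{itemize}
Here $h(\Gamma)\star_ah(\Delta)=h(\blk\Gamma\Delta_a)$ and
$D=\{h(\Theta)\mid\Theta\text{ is block-free}\}^\uparrow$.
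\end{definition}

The neighbourhoods of $m$ for an agent are thus sets left invariant by an
action of $m$. This is why they are closed under intersection without being
closed under supersets.

\begin{lemma}\label{lem:model}
$\mathcal M^c$ is a model, every $|C|^c$ is upward closed, and
\begin{equation}\label{eq:h}
\Gamma\Rightarrow\Gamma'\quad\text{implies}\quad h(\Gamma)\geq h(\Gamma').
\end{equation}
\end{lemma}
\begin{proof}
1. Since $K$ is closed under substructures, $\circ$, $\bullet$ and $\star_a$
are well defined, with $\infty$ absorbing. The monoid laws are inherited from
structures. The relation $\geq$ is a preorder, and (\ref{eq:h}) holds because
$K$ is closed under steps. The operations are monotone. Indeed, if one of the
larger arguments is $\infty$, then so is the result. Otherwise all arguments
are in $K$, and (\ref{eq:h}) applies, since steps may be performed at any
position. The step (ent) gives $m\circ m'\geq m\bullet m'$.

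2. Each $|C|^c$ is upward closed, because it contains $\infty$ and good
sequents are closed under left rules. This covers $V(p)$. It also gives
$D\subseteq|{*}|^c$, by the axiom for $*$. By monotonicity, $D$ is closed under
$\circ$ and $\bullet$.

3. $N$ is hereditary by definition. No step changes $()$, so $e\geq m$ implies
$m=e$. Together with the monotonicity of $\star_a$, this shows that $N_a$ is
hereditary.

4. Conditions (C1) and (C3) are immediate. For (C2), let $e\in X\in N_a(m)$ and
$m=h(\Gamma)$. Then $\Gamma$ is non-empty and
$m\star_ae\in D\subseteq|{*}|^c$. So $\blk\Gamma{()}_a\vdash *$ is good, and by
$\bot$R so is $\Gamma\vdash\bot$. That is, $m\in V(\bot)$.

5. For (C4), let $X\in N_a(m)$, $Y\in N_b(m')$, $(a,b,c)\in T_\otimes$ and
$Z=(X\circ Y)^\uparrow$. Clearly $m\circ m'\neq e$ and $m\circ m'\in Z$. Let
$z\geq x\circ y$ with $x\in X$ and $y\in Y$. The worlds $m$ and $m'$ are images
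of non-empty structures. So monotonicity, (split) and (\ref{eq:h}) give
\[
(m\circ m')\star_cz\ \geq\ (m\circ m')\star_c(x\circ y)\ \geq\
(m\star_ax)\circ(m'\star_by).
\]
The last world is in $Z\cap D$, hence so is the first. Condition (C5) is proved
in the same way with the second (split).
\end{proof}

\begin{lemma}[Truth Lemma]\label{lem:truth}
In $\mathcal M^c$, every formula $C$ satisfies $h(C)\in\|C\|\subseteq|C|^c$.
\end{lemma}
\begin{proof}
By induction on $C$. We use (\ref{eq:h}) and upward closure without mention.
For atoms use the axiom $p\vdash p$. For $\mathbf 1$ we have
$h(\mathbf 1)\geq e$ and $e\in|\mathbf 1|^c$.

\emph{Conjunctions.} We have $h(A\otimes B)\geq h(A)\circ h(B)$, so
$h(A\otimes B)\models A\otimes B$. By the right rule,
$|A|^c\circ|B|^c\subseteq|A\otimes B|^c$, which gives the inclusion. The case
of $\odot$ is the same. For $\with$, the world $h(A\with B)$ is above both
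$h(A)$ and $h(B)$, and $|A|^c\cap|B|^c\subseteq|A\with B|^c$.

\emph{Implications.} If $h(\Delta)\models A$, then $\Delta\vdash A$ is good,
and so $h(\Delta)\circ h(A\lol B)\geq h(B)\in\|B\|$. Thus
$h(A\lol B)\models A\lol B$. If $h(\Gamma)\models A\lol B$, then
$h(\Gamma,A)\in\|B\|\subseteq|B|^c$, and the right rule shows that
$\Gamma\vdash A\lol B$ is good. The cases of $\backslash$ and $/$ are the same
with $\bullet$.

\emph{The case $\Box B$.} Taking $A=B$ in the definition of $N$ gives
$h(\Box B)\models\Box B$. Let $m\models\Box B$, so that $m\geq h(\Box A)$ and
$h(A)\in\|B\|\subseteq|A|^c$ for some $A$. Since also
$h(B)\in\|B\|\subseteq|B|^c$, both $A\vdash B$ and $B\vdash A$ are good. Hence
$\Box A\vdash\Box B$ is good, and $m\in|\Box B|^c$.

\emph{The case $\E_aA$.} Let $m=h(\E_aA)$. Then $m\neq e$, and
$m\geq h(A)\in\|A\|$ by (refl). If $h(\Delta)\in\|A\|$, then $\Delta\vdash A$
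is good, and (use) gives $m\star_ah(\Delta)\geq h(A)\in\|A\|\cap D$. Thus
$\|A\|\in N_a(m)$. Conversely, let $h(\Gamma)\models\E_aA$. Then $\Gamma$ is
non-empty and $h(\Gamma)\star_ah(A)\in\|A\|\subseteq|A|^c$. So
$\blk\Gamma A_a\vdash A$ is good, and by $\E$R so is $\Gamma\vdash\E_aA$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $S_0=(\Gamma\vdash C)$ is not derivable. As $S_0\in\mathcal R$, it
is not good, so $h(\Gamma)\notin|C|^c$. By Lemma~\ref{lem:truth},
$h(\Gamma)\not\models C$. The same lemma, applied to the formulas of $\Gamma$,
gives $h(\Gamma)\models\Gamma^+$. So $S_0$ is not true in $\mathcal M^c$, which
has $|K|+1$ worlds.
\end{proof}

\section{Complexity of \LL and of its fragments}
\label{sec:complexity}

\begin{theorem}\label{thm:pspace}
Provability in \LL is PSPACE-complete.
\end{theorem}
\begin{proof}
\emph{Upper bound.} By Theorem~\ref{thm:main}, it suffices to guess a
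derivation in \LB. We do so depth first, storing the current sequent and the
premises left pending along the current path. The rules (ent) and (split) have
one premise. By Lemma~\ref{lem:bound}, we therefore store $O(n^3)$ sequents of
$O(n^2)$ symbols each. Savitch's theorem gives the bound.

\emph{Lower bound.} The reduction is of a familiar kind~\cite{Statman,LMSS}; we
give it to make sure that $\oplus$ is not needed. Take a quantified Boolean
formula with prefix $Q_1x_1\dots Q_kx_k$ and clauses $c_1,\dots,c_l$, which we
also use as atoms. Let $A_{i,b}$ be the tensor product of the formulas
$c_j\with\mathbf 1$ such that $x_i=b$ satisfies $c_j$, an empty product being
$\mathbf 1$. With new atoms $q_0,\dots,q_k$, put $B_{i,b}=A_{i,b}\lol q_i$,
$G=(c_1\otimes\dots\otimes c_l)\lol q_k$, and
\[
G_i=\begin{cases}
(B_{i,0}\lol q_{i-1})\with(B_{i,1}\lol q_{i-1})&\text{if }Q_i=\exists,\\
(B_{i,0}\with B_{i,1})\lol q_{i-1}&\text{if }Q_i=\forall.
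\end{cases}
\]
Consider the sequent
\begin{equation}\label{eq:qbf}
G_1,\dots,G_k,G\vdash q_0 .
\end{equation}
If the values $b_1,\dots,b_i$ leave a true formula, then
\[A_{1,b_1},\dots,A_{i,b_i},G_{i+1},\dots,G_k,G\vdash q_i\]
is provable, by downward induction on $i$. For $i=k$, keep one copy of each
clause and turn the others into $\mathbf 1$. So (\ref{eq:qbf}) is provable if
the formula is true.

Conversely, take the model whose worlds are sets of clauses, with
$e=\emptyset$, $\circ={\cup}$ and ${\geq}={\supseteq}$. Let $m\models c_j$ iff
$c_j\in m$. Let $m\models q_i$ iff, under the prefix
$Q_{i+1}x_{i+1}\dots Q_kx_k$, every clause outside $m$ is satisfied by one of
$x_{i+1},\dots,x_k$. If $m\models B_{i,b}$, then $m$ together with the clauses
satisfied by $x_i=b$ satisfies $q_i$. It follows that $e\models G_i$ for all
$i$, and also $e\models G$. So if (\ref{eq:qbf}) is provable, then
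$e\models q_0$, that is, the formula is true.
\end{proof}

The bound of Theorem~\ref{thm:main} is optimal up to the polynomial in the
exponent.

\begin{prop}
There are unprovable modality-free sequents of \MILL of size $O(k^2)$ all of
whose countermodels have at least $2^k$ worlds.
\end{prop}
\begin{proof}
Take (\ref{eq:qbf}) with all $Q_i=\exists$, but with $A_{i,b}=p_{i,b}\with t$
and
\[
G=\bigwith_{i\leq k}\Bigl(\bigl((p_{i,0}\otimes t^{k-1})\with
(p_{i,1}\otimes t^{k-1})\bigr)\lol q_k\Bigr),
\]
where $t^{k-1}$ is a tensor power of the atom $t$. To refute it, take the sets
of atoms $p_{i,b}$ as worlds, with $\cup$ and $\supseteq$. Let $p_{i,b}$ hold
at the sets that contain it, and let $t$ hold everywhere. Let $m\models q_i$
iff $m$ contains both $p_{j,0}$ and $p_{j,1}$ for some $j$, or one of them for
some $j>i$. Then $\emptyset$ satisfies $G$ and every $G_i$, but not $q_0$.

Any countermodel has worlds $g_i\models G_i$ and $g\models G$ whose product
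does not satisfy $q_0$. By induction on $i$, each $x\in\{0,1\}^i$ has a world
$u_x\models A_{1,x_1}\otimes\dots\otimes A_{i,x_i}$ with
$u_x\circ g_{i+1}\circ\dots\circ g_k\circ g\not\models q_i$. Indeed, the same
product without $g_{i+1}$ then satisfies neither $B_{i+1,0}$ nor $B_{i+1,1}$,
which yields $u_{x0}$ and $u_{x1}$. If $u_x=u_y$ for distinct
$x,y\in\{0,1\}^k$, then $u_x\circ g\models q_k$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:four}
Each of \MILL, \PCMILL, \RSBIAT and \SRSBIAT proves exactly the sequents of its
language that are derivable in \LB, for
$T_\otimes=T_\odot=\{(a,a,a)\mid a\in\mathcal A\}$. Each is PSPACE-complete,
and each of its unprovable sequents of size $n$ has a countermodel with
$2^{O(n^2\log n)}$ worlds.
\end{corollary}
\begin{proof}
The sequent (\ref{eq:qbf}) belongs to all four languages, and models of \LL
restrict to models of each system. So it suffices to show that \LL is
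conservative over each of them. Erasing $\Box$ turns proofs in \LL into proofs
in \SRSBIAT. Next, no derivable sequent contains a block but no $\E_a$, since
any rule with such a conclusion has such a premise. A derivation of a sequent
of \PCMILL is therefore block-free, and is a proof in \PCMILL. Finally,
replacing $\odot$, $\backslash$, $/$ and serial composition by their
commutative counterparts turns proofs in \SRSBIAT and \PCMILL into proofs in
\RSBIAT and \MILL.
\end{proof}

\section{Adding additive disjunction}
\label{sec:plus}

Let \LP, $\RSBIAT^\oplus$ and $\SRSBIAT^\oplus$ be the extensions by the usual
rules
\[
\frac{\Sigma[A]\vdash C\quad\Sigma[B]\vdash C}{\Sigma[A\oplus B]\vdash C}\,{\oplus}\text{L}
\qquad
\frac{\Gamma\vdash A_i}{\Gamma\vdash A_1\oplus A_2}\,{\oplus}\text{R}.
\]
There are no blocks in this section, and provability and equivalence refer to
the extended systems. These are sound for our models if we put
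$\|A\oplus B\|=\|A\|\cup\|B\|$. We do not claim completeness for that clause.

\subsection{Decidability}

Let $\mathsf L'$ be \LP with $\E$(re) and $\sim$nec replaced by
\[
\frac{\Gamma\vdash\E_aA\quad A\vdash B\quad B\vdash A\quad\Gamma\vdash B}
{\Gamma\vdash\E_aB}\,\text{re}'\qquad
\frac{\Gamma\vdash\E_aA\quad{}\vdash A}{\Gamma\vdash\bot}\,\text{nec}'.
\]
The new rules follow from the old ones by cut. The old ones are the case
$\Gamma=\E_aA$, where (refl) supplies the fourth premise of re$'$. So
$\mathsf L'$ and \LP prove the same sequents.

\begin{lemma}\label{lem:cutplus}
Cut elimination holds for $\mathsf L'$.
\end{lemma}
\begin{proof}
First, a cut-free proof of $\Gamma\vdash\E_aB$ yields one of $\Gamma\vdash B$,
by induction. An axiom is handled by (refl), left rules are repeated, and re$'$
has the required sequent as a premise. The rules $\E\with$, $\E\otimes$ and
$\E\odot$ become the right rules for $\with$, $\otimes$ and $\odot$.

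Now take cut-free proofs of $\Delta\vdash A$ and $\Sigma[A]\vdash C$, and argue
by induction on the size of $A$ and then on the sum of the heights. If either
is an axiom $A\vdash A$, we are done. If $A$ is not principal in the last rule
of the second proof, move the cut to the premises that contain this occurrence.
This is possible because every rule, including re$'$ and nec$'$, is closed
under substituting a context for a non-principal formula of the antecedent.

Let $A$ be principal. If $A=\E_aB$, the rule is (refl), and by the first
paragraph we can cut on $B$ instead. Otherwise, if the first proof ends with a
left rule, move the cut into its main premises. If not, it ends with the right
rule for the main connective of $A$, and the usual principal reduction leaves
only cuts on proper subformulas of $A$. For $\Box$, as in~\cite{PT}, the two
instances of $\Box$(re) merge into one after two such cuts.
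\end{proof}

The formula $A$ in re$'$ and nec$'$ is still arbitrary. To control it, define
the \emph{width} $v$ by $v(p)=v(\mathbf 1)=1$,
$v(\Box A)=v(\E_aA)=v(A)+1$ and $v(A\with B)=\max(v(A),v(B))$. Widths add up
over all other binary connectives, and over contexts and sequents. The
\emph{depth} is the greatest nesting of modalities $\E_a$. A sequent is
\emph{$k$-provable} if it has a proof in \LP, possibly with cuts, in which all
sequents have width at most $k$.

\begin{lemma}\label{lem:width}
A provable sequent of width at most $n$ and depth at most $d$ is
$2^dn$-provable.
\end{lemma}
\begin{proof}
By induction on $d$. Let $k=2^dn$. We prove two claims together, by an inner
induction on cut-free proofs in $\mathsf L'$.
\begin{enumerate}
\item[(a)] If the conclusion has width at most $n$ and depth at most $d$, then
it is $k$-provable.
\item[(b)] If the conclusion is $\Gamma\vdash\E_aB$, where $\Gamma$ has width
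at most $n$ and depth at most $d$, then $\Gamma\vdash\E_aB'$ is $k$-provable
for some $B'$ equivalent to $B$, of depth less than $d$ and with
$v(B')<v(\Gamma)$.
\end{enumerate}
Once such a $B'$ exists we have $d\geq1$, so sequents of width $2n$ are within
the bound. Note also that if $B'$ and $B''$ are equivalent, of depth less than
$d$ and of width less than $n$, then $\E_aB'\vdash\E_aB''$ is $k$-provable.
This follows from $\E$(re) and the outer hypothesis for width $2n$.

For (b), in the case of an axiom take $B'=B$. For re$'$ take the formula
obtained for the first premise. For $\E\with$, $\E\otimes$ and $\E\odot$,
combine the two formulas obtained with the same connective; the bound on the
width is preserved. For a left rule other than $\oplus$L, keep the formula
obtained for the main premise and apply (a) to the side premise, if there is
one. For $\oplus$L, the two premises give equivalent formulas. We make them
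equal by the remark above and a cut, and then apply $\oplus$L.

For (a), all rules except re$'$ and nec$'$ have premises of no greater width or
depth than the conclusion. For these two, apply (b) to the first premise to
obtain $A'$. In the case of re$'$, cut with $\E_aA'\vdash\E_aB$. In the case of
nec$'$, the sequent ${}\vdash A'$ is $k$-provable by the outer hypothesis, and
we conclude with $\sim$nec and cut.
\end{proof}

\begin{theorem}\label{thm:dec}
Provability in \LP, in $\RSBIAT^\oplus$ and in $\SRSBIAT^\oplus$ is decidable.
\end{theorem}
\begin{proof}
Given a sequent, compute $k$ from Lemma~\ref{lem:width}. We may restrict
attention to $\bot$ and the atoms of the sequent, by substituting $\mathbf 1$
for all others. Normalise formulas by flattening nested $\with$, removing
repeated conjuncts and sorting the conjuncts, at every level. This preserves
width and, by the (re) rules, equivalence.

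There are finitely many normal formulas of width at most $k$, and we can list
them by induction on $k$. Indeed, each is a conjunction of distinct formulas
whose immediate subformulas have width less than $k$. So we can also list the
rule instances of width at most $k$ whose schematic letters stand for normal
formulas and contexts of normal formulas. Normalise their premises and
conclusions, and compute the least set of sequents closed under them. This set
contains only provable sequents, and it contains the normal form of every
$k$-provable one. This decides \LP. The other two systems are conservatively
contained in \LP, by the translations used for Corollary~\ref{cor:four}.
\end{proof}

\subsection{A lower bound}

With $\oplus$, the combination of actions behind a formula $\E_aC$ can encode
an exponentially large object.

\begin{theorem}\label{thm:nexp}
Provability in $\RSBIAT^\oplus$ and in $\SRSBIAT^\oplus$ is NEXPTIME-hard,
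already for one agent and sequents of depth one.
\end{theorem}

By the same translations, it suffices to treat $\RSBIAT^\oplus$. Since
identifying all agents preserves proofs, we may assume that there is only one,
and we write $\E$ for its modality.

We reduce from the following NEXPTIME-complete problem (see~\cite{Boas}). We
are given a set $\mathcal T$ of at least two tiles, horizontal and vertical
matching relations, a tile $t_0$, and $k$ in unary. The question is whether the
$2^k\times2^k$ grid can be tiled with $t_0$ at the origin.

Cells are words $x\in\{0,1\}^{2k}$. We view a tuple $w=(x,t,x',t')$, with $x,x'$
cells and $t,t'$ tiles, as a word. Its positions form a set $J=J_1\cup J_2$,
where $J_1$ carries $(x,t)$ and $J_2$ carries $(x',t')$. Call $w$
\emph{forbidden} in each of the following cases:
\begin{itemize}
\item $x=x'$ and $t\neq t'$;
\item $x'$ is the right or upper neighbour of $x$, and $t,t'$ do not match
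accordingly;
\item $x$ is the origin and $t\neq t_0$.
\end{itemize}
A tiling exists if and only if there are functions $g_1,g_2$ from cells to
tiles such that no word $(x,g_1(x),x',g_2(x'))$ is forbidden.

Take atoms $s,z,r_1,r_2$, and atoms $p_{j,c},q_{j,c}$ for each position $j$ and
each letter $c$ possible at $j$. All are distinct and different from $\bot$,
except that at each of the two tile positions $p_{j,c}$ does not depend on $c$.
For an atom $y$, write $\hat y=y\lol y$. Both ${}\vdash\hat y$ and
$y,\hat y\vdash y$ are provable.

There is a formula $\Phi$ of polynomial size, built from the $\hat q_{j,c}$ by
$\otimes$ and $\oplus$, that is equivalent to
\[\bigoplus_{w\text{ forbidden}}\ \bigotimes_{j\in J}\hat q_{j,w_j}.\]
Indeed, the forbidden words form a union of polynomially many patterns. Each
pattern fixes some positions, equates some disjoint pairs of bits, and leaves
the other positions free. (For neighbours, distinguish the position at which
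the carry stops.) Since $\otimes$ distributes over $\oplus$, a pattern is
expressed by a product of factors $\hat q_{j,c}$,
$(\hat q_{i,0}\otimes\hat q_{j,0})\oplus(\hat q_{i,1}\otimes\hat q_{j,1})$ and
$\bigoplus_c\hat q_{j,c}$. Now define, for $i=1,2$,
\begin{align*}
L_{j,c}&=\hat p_{j,c}\otimes\Bigl(\hat q_{j,c}\oplus
\bigl(\hat s\otimes\bigotimes_{d\neq c}\hat q_{j,d}\bigr)\Bigr), &
U&=\hat s\otimes\Phi,\\
W_i&=s\otimes\Bigl(\bigotimes_{j,c}q_{j,c}\Bigr)\otimes
\bigotimes_{j\in J_i}\bigoplus_cp_{j,c}, & Z&=\hat z\otimes U,\\
B_i&=W_i\lol r_i, & P&=z\oplus(B_1\otimes B_2).
\end{align*}
The reduction outputs the sequent
\begin{equation}\label{eq:tile}
\E P,\ \ \E Z\with\Bigl(\bigotimes_{j\in J}\bigwith_c\E L_{j,c}\Bigr)
\ \vdash\ \E(P\otimes U).
\end{equation}
The next two lemmas prove Theorem~\ref{thm:nexp}.

\begin{lemma}
If a tiling $g$ exists, then (\ref{eq:tile}) is provable.
\end{lemma}
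\begin{proof}
Let $Y_i$ be the $\with$-conjunction of the formulas
$\bigotimes_{j\in J_i}L_{j,u_j}$, where $u$ ranges over the words $(x,g(x))$
placed on $J_i$. Let $\theta=P\otimes(Z\with(Y_1\otimes Y_2))$. By $\E\otimes$
and $\E\with$, the antecedent of (\ref{eq:tile}) proves $\E\theta$. By
$\E$(re), it remains to show that $\theta$ is equivalent to $P\otimes U$.

\emph{From $P\otimes U$ to $\theta$.} Clearly $U\vdash Z$. For
$U\vdash Y_1\otimes Y_2$, fix a forbidden word $w$. We must prove
$Y_1\otimes Y_2$ from $\hat s$ and the formulas $\hat q_{j,w_j}$. We have
$\hat q_{j,d}\vdash L_{j,c}$ for all $c,d$, and
$\hat s,\hat q_{j,d}\vdash L_{j,c}$ for $c\neq d$. By the first fact, the
$\hat q_{j,w_j}$ with $j\in J_i$ prove $Y_i$. Since $w$ is forbidden, one of
its halves differs somewhere from each word $(x,g(x))$. By the second fact,
that half also proves its $Y_i$ when $\hat s$ is added.

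\emph{From $\theta$ to $P\otimes U$.} Apply $\oplus$L to $P$. In the branch of
$z$, use $z,Z\vdash z\otimes U$. For the other branch, note that
$W_i,Y_i\vdash W_i$. Indeed, each case of $\oplus$L on $W_i$ determines a cell
$x$. Select the conjunct of $Y_i$ for $x$ and decompose it on the left. Each
$\hat y$ that appears is then absorbed by the atom $y$ coming from $W_i$. It
follows that $B_i,Y_i\vdash B_i$. Some word is forbidden, so ${}\vdash U$ is
provable. Hence $B_1\otimes B_2,Y_1\otimes Y_2\vdash P\otimes U$.
\end{proof}

\begin{lemma}
If (\ref{eq:tile}) is provable, then a tiling exists.
\end{lemma}
\begin{proof}
Let $\mathbb M$ consist of all sets of finite multisets over the symbols $Z$
and $L_{j,c}$. We write $+$ for multiset union and $0$ for the empty multiset,
and put
\[m\circ m'=\{\alpha+\beta\mid\alpha\in m,\ \beta\in m'\},\qquad e=\{0\},\qquad
{\geq}={\supseteq}.\]
A \emph{term} is an expression built from $P$, $Z$ and the $L_{j,c}$ by
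$\otimes$ and $\with$. Its set of \emph{slices} $\slc(\theta)\in\mathbb M$ is
given by
\begin{gather*}
\slc(P)=e,\qquad\slc(Z)=\{Z\},\qquad\slc(L_{j,c})=\{L_{j,c}\},\\
\slc(\theta\otimes\theta')=\slc(\theta)\circ\slc(\theta'),\qquad
\slc(\theta\with\theta')=\slc(\theta)\cup\slc(\theta').
\end{gather*}
For a word $w$ let $L_w=\sum_{j\in J}L_{j,w_j}$. Let $m_0\in\mathbb M$ consist
of $Z$ and all the $L_w$.

\smallskip
1. \emph{$P\otimes U$ is equivalent to a term $\theta$ with
$\slc(\theta)\subseteq m_0$.} Interpret formulas in $\mathbb M$, with every
atom true everywhere and with the usual propositional clauses, but put
\[
m\models\E A\quad\text{iff}\quad m\models A\text{ and $A$ is equivalent to a
term $\theta$ with }\slc(\theta)\subseteq m.
\]
Extensions are upward closed, and every provable sequent is true, by induction
on proofs. For $\E$(re), the two formulas are equivalent, and they have the
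same extension by the induction hypothesis. For $\E\otimes$ and $\E\with$,
combine the two terms. The rule (refl) is built into the clause, and $\sim$nec
holds since $\bot$ is true everywhere.

The formulas $P$, $Z$ and $L_{j,c}$ contain neither $\mathbf 1$ nor $\E$, so
they are true everywhere. Each such formula $A$ thus has $\slc(A)\models\E A$.
Hence $m_0$ satisfies the antecedent of (\ref{eq:tile}), and so
$m_0\models\E(P\otimes U)$. Fix a term $\theta$ that witnesses this.

\smallskip
2. \emph{There are $g_1,g_2$ such that $L_w\in\slc(\theta)$ for every
$w=(x,g_1(x),x',g_2(x'))$.} We define an ordinary model on $\mathbb M$. For a
set $X$ of multisets, let $\Diamond X=\{m\mid m\cap X\neq\emptyset\}$. Then
$(\Diamond X\circ\Diamond Y)^\uparrow=\Diamond(X\circ Y)$ and
$\Diamond X\cup\Diamond Y=\Diamond(X\cup Y)$.

Put $V(z)=\emptyset$ and $V(s)=V(q_{j,c})=\|\mathbf 1\|$. Put
$V(p_{j,c})=\Diamond X$, where $X$ is the set of all multisets, including $0$,
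over the symbols $L_{j,d}$ with $p_{j,d}=p_{j,c}$. Then
$\|W_i\|=\Diamond\bigcup_xX_i(x)$. Here $X_i(x)$ is the set of multisets over
those $L_{j,c}$ with $j\in J_i$ for which $j$ is the tile position or $c$ is
the corresponding bit of the cell $x$. Finally put $V(r_i)=\|W_i\|$.

In this model $\|U\|=\|\mathbf 1\|$, the formula $Z$ is true everywhere,
$e\models P$, and $\{L_{j,c}\}\models L_{j,c}$. By induction on terms,
$\slc(\theta)\models\theta$. Since $\theta\vdash P\otimes U$ is provable and
$V(z)=\emptyset$, we obtain $\slc(\theta)\supseteq m_1\circ m_2$ with
$m_i\models B_i$.

Given $i$ and a cell $x$, let $\alpha$ be the multiset of the symbols $L_{j,c}$
that spell $x$ on the bit positions of $J_i$. Then $\{\alpha\}\models W_i$, so
$\{\alpha\}\circ m_i\in V(r_i)=\|W_i\|$. Thus some $\beta_i(x)\in m_i$ has
$\alpha+\beta_i(x)\in X_i(x'')$ for some cell $x''$. The presence of $\alpha$
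forces $x''=x$, so $\beta_i(x)\in X_i(x)$.

For all $x,x'$, the multiset $\beta_1(x)+\beta_2(x')$ belongs to
$\slc(\theta)\subseteq m_0$ and does not contain $Z$. It is therefore some
$L_w$. Hence $\beta_i(x)$ has exactly one symbol for each position of $J_i$,
and it spells $(x,g_i(x))$ for some tile $g_i(x)$.

\smallskip
3. \emph{If $L_w\in\slc(\theta)$, then $w$ is not forbidden.} Take the model
whose worlds are sets of atoms, with $e=\emptyset$, $\circ={\cup}$, and
equality as the preorder. Let $z$ and the $p_{j,c}$ hold only at $e$, and let
the $r_i$ hold nowhere. For $y$ among $s$ and the $q_{j,c}$, put
$V(y)=\{e,\{y\}\}$, so that $\|\hat y\|=V(y)$. Then $\|B_i\|=\emptyset$ and
$\|P\|=\|\hat p_{j,c}\|=\|\mathbf 1\|$.

By induction, the extension of a term is included in that of the tensor product
of any of its slices. As $P\otimes U\vdash\theta$ is provable, we get
\[\|U\|\subseteq\Bigl\|\bigotimes_{j\in J}L_{j,w_j}\Bigr\|.\]
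If $w$ were forbidden, the world $\{s\}\cup\{q_{j,w_j}\mid j\in J\}$ would
satisfy $U$. But it does not satisfy the product. The atom $q_{j,w_j}$ can come
only from the $j$-th factor, and no world of that factor contains both
$q_{j,w_j}$ and $s$. So no factor could supply $s$.

\smallskip
By 2 and 3, no word $(x,g_1(x),x',g_2(x'))$ is forbidden, and a tiling exists.
\end{proof}

\section{Conclusion}

A single structural connective accounts for the way in which a non-monotonic
modality combines actions. In proofs, a block stands for a combination that
never has to be written out. In models, it is an operation whose invariant sets
supply the neighbourhoods. From it we obtained a cut-free calculus, exponential
countermodels and PSPACE-completeness for the four logics of Porello and
Troquard, and for their extensions with joint actions.

With additive disjunction, the logics of agency remain decidable but are
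NEXPTIME-hard. We have not determined their exact complexity. The procedure of
Theorem~\ref{thm:dec} gives no elementary bound, and closing this gap is the
main question that we leave open.

\end{document}
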